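\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\allowdisplaybreaks
\begin{document}
\title{Optimal Rates for Identification of Linear Classifiers with Finite Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unicycle moves in a planar region split by an unknown line, reads one label per time step, and pays a quadratic control cost. Raghavan and Johansson gave a convergence result for exact labels, without a rate or a bound on the cost, and left the noisy case open. We determine the optimal rate at finite total cost in both scenarios. We prove the following: (i) with exact labels and nondecreasing $g$, an error $O(g(m)2^{-m/2})$ at all times $m$ is attainable if and only if $\sum g(m)^{-2}<\infty$; (ii) if the agent can reverse, the condition becomes $\sum g(m)^{-4}<\infty$; (iii) with noisy labels, one policy has error $2^{-S_m/2+O(\log m)}$ almost surely for every line, where $S_m$ is the information density of the realized noise; (iv) no policy improves the latter rate by more than a polynomial factor, outside a null set of lines, even without dynamics or cost. The total cost of our policies can be made arbitrarily small. The noisy result extends to every dimension.
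\end{abstract}

\section{Introduction}
\subsection{Motivation}
A mobile sensor that learns a boundary can only measure where its dynamics take it. In \cite{RJ}, the identification of a linear classifier by such a sensor is posed as a control problem. The main result there, Proposition IV.1, states that with exact labels the estimated slope and intercept converge to the true ones. It gives no rate and no bound on the accumulated cost. Convergence under noise is left for future work.

Without dynamics, much more is known. Probabilistic bisection for a threshold was introduced in \cite{Hor}. Exponential rates were obtained in \cite{BZ}, \cite{WFH}, and rates equal to the channel capacity in \cite{SF}, \cite{DLU}. In \cite{CHK}, halfspaces are learned from noisy membership queries by a sequence of one-dimensional searches. The number of queries is logarithmic in the accuracy, but the constant is not sharp. In \cite{ZH}, the optimal resolution for a $d$-dimensional parameter is found to second order. The nonadaptive queries used there are arbitrary subsets of the parameter space, and their number is fixed in advance. The label of a point provides only a halfspace query. Such queries can reduce the volume of the set of candidates while leaving it long and thin, an obstacle also met in \cite{LPV}.

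Travel costs are studied in \cite{Lip}, \cite{KJL}, where samples are traded against distance in one-dimensional searches and convergence under noise is proved. In \cite{JB}, vehicles track a boundary from noisy measurements. To our knowledge, the optimal rate of convergence for the problem of \cite{RJ} has not been determined in either scenario.

\subsection{Problem Considered}
The four corners of a region carry known labels, and an unknown line separates the lower two from the upper two. The agent is the unicycle of \cite[Sec.~V]{RJ}, with continuous controls. It reports an estimate at every time step, and its cost over the whole infinite trajectory must be finite. We ask how fast the estimates can converge.

Two bisections on two vertical segments would identify the line. However, moving between the segments at every step has infinite cost, and finishing one search before starting the other requires a horizon. A finite cost forces the agent to slow down, and measurements taken close together say less about the slope. This conflict determines the rate.

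\subsection{Contributions}
For exact labels, Proposition~\ref{prop:det} gives a necessary and sufficient condition for a rate to be attainable at finite cost. The condition depends on whether the agent can reverse.

For noisy labels, Proposition~\ref{prop:sto} gives the optimal error along almost every noise sequence, up to a polynomial factor. In particular, the estimates converge almost surely for every line, with exponent equal to half the channel capacity. The policy needs only a lower bound on the probability of a correct label. It matches the first- and second-order terms of \cite{ZH} at all horizons at once, using only labels collected along one trajectory of arbitrarily small cost. Corollary~\ref{cor:dim} treats higher dimensions. These results concern new algorithms; we do not analyze the greedy algorithms of \cite{RJ}.

Several ingredients are standard. Balancing the posterior is due to \cite{Hor}, and contracting potentials for it go back to \cite{BZ}. Averaging over the noise level comes from universal coding \cite{KT}, and random shifts are used for posterior matching in \cite{LE}. The converse under noise is the usual counting argument of channel coding. The upper bounds rest on two further observations: an agent that never repeats an abscissa cannot produce very thin cells, and most recent queries must cross the true cell. The lower bound for exact labels rests on a potential that converts accuracy into motion.

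\subsection{Outline}
Section~\ref{sec:form} defines the model. Section~\ref{sec:ana} develops the geometric and probabilistic estimates. Section~\ref{sec:alg} contains the algorithms and the main results. Section~\ref{sec:ex} evaluates the rates in examples, and Section~\ref{sec:con} concludes.

Logarithms are in base $2$. We write $\Pol_d$, $d\ge2$, for the real polynomials of degree less than $d$, with $\|f\|=\max_{[0,1]}|f|$. Lines correspond to $d=2$. For $Q\subset\Pol_d$, $|Q|$ is its volume in coefficient space, and
\[
h_x(Q)=\sup_{f\in Q}f(x)-\inf_{f\in Q}f(x),\qquad h_x(\emptyset)=0 .
\]
The letter $K$ denotes constants that may change from line to line.

\section{Problem Formulation}\label{sec:form}
\subsection{Deterministic Scenario: Abstraction}
\subsubsection{Identification of the Classifier}
The region is $[0,1]^2$; other quadrilaterals are discussed in Section~\ref{sec:ext}. The lower corners have label $-1$ and the upper corners have label $1$. Thus the true classifier $f^*(x)=\rho^*x+c^*$ belongs to
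\[
\Theta=\{f\in\Pol_2: 0<f(0)<1,\ 0<f(1)<1\},
\]
and $|\Theta|=1$. The label of $(x,z)$ is $\sgn(z-f^*(x))$, with $\sgn(0)=1$. The error of the estimate $f_m(x)=\rho_mx+c_m$ at time $m$ is
\[
e_m=\|f_m-f^*\| .
\]
Note that $e_m\le|\rho_m-\rho^*|+|c_m-c^*|\le3e_m$.

\subsubsection{Control Problem}
The agent starts at $(0,0)$ with a known heading, must remain in the square, and obeys
\begin{align*}
\theta(t+1)&=\theta(t)+w(t),\\
x(t+1)&=x(t)+v(t)\cos\theta(t+1),\\
z(t+1)&=z(t)+v(t)\sin\theta(t+1).
\end{align*}
Fix $\bar v,\bar w>0$. We require $|w|\le\bar w$. A \emph{forward} agent has $0\le v\le\bar v$, as in \cite{RJ}, and a \emph{reversible} agent has $|v|\le\bar v$. At each time $t\ge1$ the agent observes the label $y(t)$ of its position. A policy chooses the control and the estimate at time $t$ as measurable functions of the observations up to $t$ and of an independent random seed. Its cost is
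\[
J=\sum_{t\ge0}\big(v(t)^2+w(t)^2\big).
\]

\subsection{Stochastic Scenario: Abstraction}
Here the agent observes $y(t)\varepsilon(t)$. The $\varepsilon(t)$ are independent with law $P_p(1)=p$, $P_p(-1)=1-p$. The agent knows only a number $p_0\in(1/2,1)$ such that $p\in[p_0,1]$. The information density is
\[
S_m=\sum_{t=1}^m\log\big(2P_p(\varepsilon(t))\big).
\]
If $p=1$, then $S_m=m$. Otherwise its increments have mean and variance
\begin{align*}
C&=1+p\log p+(1-p)\log(1-p),\\
V&=p(1-p)\log^2\frac{p}{1-p}.
\end{align*}

\section{Analysis of the Problem}\label{sec:ana}
\subsection{Deterministic Scenario}
\subsubsection{Shape of the Set of Candidates}
If $d$ points $x_i\in[0,1]$ are pairwise at least $\alpha$ apart, Lagrange interpolation gives
\begin{equation}\label{eq:lag}
\|q\|\le d\,\alpha^{-(d-1)}\max_i|q(x_i)|,\qquad q\in\Pol_d .
\end{equation}
The next lemma converts small volume into small diameter.

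\begin{lemma}\label{lem:shape}
Consider finitely many data points $(x_i,z_i,y_i)\in[0,1]\times\mathbb{R}\times\{\pm1\}$ such that
\[
Q=\{f\in\Pol_d:\ y_i(z_i-f(x_i))\ge0\text{ for all }i\}
\]
is bounded and has positive volume. Suppose that unequal abscissas differ by at least $\alpha\in(0,1]$.

(a) If all abscissas are distinct, then $\diam Q\le K\alpha^{-2d}|Q|^{1/d}$, where $K$ depends only on $d$.

(b) If $d=2$ and $|z_i-z_j|\ge\gamma>0$ whenever $i\ne j$ and $x_i=x_j$, then
\[
\diam Q\le2\max\big\{\sqrt{3|Q|/\alpha},\ 2|Q|/\gamma\big\}.
\]
\end{lemma}
\begin{proof}
Let $f_0$ maximize the margin $\min_i y_i(z_i-f(x_i))$, and let $r>0$ be the maximum. Then $Q$ contains the ball of radius $r$ around $f_0$. Call $i$ active if $z_i=f_0(x_i)+y_ir$. Zero lies in the convex hull of the active functionals $q\mapsto y_iq(x_i)$, since otherwise a separating direction would increase the margin. By Carath\'eodory's theorem, there are a set $I$ of at most $d+1$ active indices and weights $\lambda_i>0$ with
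\begin{equation}\label{eq:rel}
\sum_{i\in I}\lambda_iy_iq(x_i)=0\qquad\text{for all }q\in\Pol_d .
\end{equation}
Fix $f\in Q$ and put $q=f-f_0$. Then $y_iq(x_i)\le r$ for $i\in I$.

Suppose that the abscissas in $I$ are distinct. Evaluations at $d$ distinct points are linearly independent, so $I$ has $d+1$ elements and \eqref{eq:rel} is the divided difference relation. That is, $\lambda_iy_i$ is proportional to $\prod_{j\in I\setminus\{i\}}(x_i-x_j)^{-1}$. Hence the labels alternate from left to right, and $\lambda_j/\lambda_i\le\alpha^{-d}$. Solving \eqref{eq:rel} for one term gives $|q(x_i)|\le d\alpha^{-d}r$. By \eqref{eq:lag}, $\|q\|\le d^2\alpha^{-2d}r$. Since $r^d\le K|Q|$, this proves (a).

For (b), use the coordinates $(f(0),f(1))$. They preserve area, and balls become squares. The point $f$ and a suitable axis-parallel segment of length $2r$ centered at $f_0$ span a triangle in $Q$ of area $r\|q\|$. Thus $r\|q\|\le|Q|$.

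If two indices in $I$ share an abscissa, then $\gamma\le2r$, so $\|q\|\le2|Q|/\gamma$. Otherwise, write the abscissas in $I$ as $x_1<x_2<x_3$. After changing the sign of $q$ if needed, $q(x_1)\le r$, $q(x_2)\ge-r$ and $q(x_3)\le r$. So $|q(x_2)|\le r$, and the slope of $q$ is at most $2r/\alpha$ in absolute value. Hence $\|q\|\le3r/\alpha$ and $\|q\|^2\le3|Q|/\alpha$.
\end{proof}

\subsubsection{Steering within a Budget}
Our policies run in stages. Stage $n$ ends at time $t_n$ at a waypoint $(x_n,z_n)\in[0,1]^2$, where $x_n\ne x_{n-1}$ and $(x_0,z_0)=(0,0)$. Only the labels at waypoints are used, but all time steps count towards $m$. The estimate is initially the constant $1/2$ and is updated at the end of each stage.

Let $B>0$, and let $\delta_n>0$ satisfy $\sum\delta_n^2<\infty$. Choose $b_n>0$ with
\[
\sum_n b_n\le B,\qquad b_n/\delta_n^2\to\infty .
\]
For example, a small multiple of $\delta_n^2(\sum_{j\ge n}\delta_j^2)^{-1/2}$ will do.

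The procedure \textsc{Move} is as follows. Let $(v,w)$ be the control with smallest $|w|$ that would reach the next waypoint in one step, ignoring $\bar v,\bar w$ but keeping $v\ge0$ for a forward agent. Let $N\ge1$ be the least integer such that
\[
|v|\le N\bar v,\qquad |w|\le N\bar w,\qquad v^2+w^2\le Nb_n .
\]
If $N=1$, apply $(v,w)$. Otherwise apply $(0,w/N)$ for $N$ steps and then $(v/N,0)$ for $N$ steps.

\begin{lemma}\label{lem:move}
Under \textsc{Move}, the agent stays in the square and $J\le B$. Suppose further that, for some $\kappa>0$ and all $n\ge n_1$,
\[
\kappa n^{-2}\le|x_n-x_{n-1}|\le\delta_n,\quad |z_n-f^*(x_n)|\le2^{-\kappa n},
\]
and that $x_n$ is increasing if the agent is forward. Then $t_n-n$ is eventually constant. It is bounded in terms of $n_1,\kappa,(\delta_n),(b_n),\bar v,\bar w$ only.
\end{lemma}
\begin{proof}
The agent follows segments between waypoints, and stage $n$ costs $(v^2+w^2)/N\le b_n$. For $n>n_1$, the $n$th segment has slope $\rho^*+O(n^22^{-\kappa n})$, and $|\rho^*|<1$. So for $n>n_1+1$ we have $|v|=O(\delta_n)$ and $|w|=O(n^22^{-\kappa n})=O(\delta_n)$. Since $\delta_n\to0$ and $\delta_n^2=o(b_n)$, we get $N=1$ beyond an index that depends only on the listed quantities. The durations of the earlier stages are bounded because $|v|\le\sqrt2$ and $|w|\le\pi$.
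\end{proof}

\subsubsection{Motion Needed for Accuracy}
Fix a deterministic policy and a nonempty measurable set $G\subset\Theta$. For a word $\sigma\in\{\pm1\}^m$, let $G_\sigma$ be the set of lines in $G$ whose first $m$ labels are $\sigma$. Call $\sigma$ \emph{live} if $G_\sigma\neq\emptyset$. A live word determines the controls up to time $m$, and hence $\Delta_\sigma=|x(m+1)-x(m)|$. Put
\[
a_m=2^{-m}\sum_{\sigma\in\{\pm1\}^m\text{ live}}\Delta_\sigma,\qquad m\ge1 .
\]
Accuracy bounds this sequence from below, and cost bounds it from above.

\begin{lemma}\label{lem:width}
Let $g\ge1$ be nondecreasing. Suppose that $|G|>0$ and that $e_m\le Lg(m)2^{-m/2}$ for all $m\ge1$ and $f^*\in G$. Then, with $K$ independent of $m$,
\begin{equation}\label{eq:conv}
g(m)^{-2}\le K\Big(2^{-m/2}+\sum_{t=1}^{m-1}2^{-(m-t)/2}a_t\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $H_m=\sum_\sigma h_{x(m)}(G_\sigma)$. The sum is over live words of length $m$, and $x(m)$ is the abscissa determined by $\sigma$. The lines in $G_\sigma$ share one estimate, so their slopes differ by at most $r_m=4Lg(m)2^{-m/2}$. The coordinates $(f(x),\rho)$ preserve area for every $x$. Hence $|G|\le r_mH_m$.

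Changing the abscissa from $x(m)$ to $x(m+1)$ increases the width of $G_\sigma$ by at most $r_m\Delta_\sigma$. The next label splits $G_\sigma$ into the parts where $f(x(m+1))\le z(m+1)$ and $f(x(m+1))>z(m+1)$. The widths of these parts at $x(m+1)$ add up to at most that of $G_\sigma$. Therefore $H_{m+1}\le H_m+2^mr_ma_m$, and likewise $H_1\le1$. As $g$ is nondecreasing,
\[
\frac{|G|\,2^{m/2}}{4Lg(m)}\le H_m\le1+4Lg(m)\sum_{t=1}^{m-1}2^{t/2}a_t .
\]
Divide by $g(m)2^{m/2}$ and use $g\ge1$.
\end{proof}

\begin{lemma}\label{lem:cost}
Suppose that $J\le L$ for all $f^*\in G$. Then $\sum a_m^2<\infty$. For a forward agent, $\sum a_m<\infty$.
\end{lemma}
\begin{proof}
Feed the policy independent fair signs in place of labels. Let $\tau\le\infty$ be the first time at which the word is not live. Then
\[
a_m=\E\big[|x(m+1)-x(m)|\,;\,m<\tau\big].
\]
Every live word is produced by a line in $G$, so $\sum_{m<\tau}(v(m)^2+w(m)^2)\le L$ for every sequence of signs. Jensen's inequality gives $\sum a_m^2\le L$.

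Now let the agent be forward. Call a time $1\le m<\tau$ \emph{sharp} if $|w(m)|\ge\pi/16$, and \emph{steep} if $\theta(m)$ is within $\pi/8$ of a vertical direction. There are at most $L'=256L/\pi^2$ sharp times.

Suppose that $m$ is steep and that the signs at $m,m+1,m+2$ alternate. We claim that $\tau\in\{m+1,m+2\}$ or that one of $m,m+1$ is sharp. If not, some $f\in G$ produces these signs, and $\theta(m+1),\theta(m+2)$ are within $\pi/4$ of the same vertical direction. Since $v\ge0$ and the slope of $f$ lies in $(-1,1)$, the quantity $z(t)-f(x(t))$ is monotone over $t=m,m+1,m+2$. Its sign cannot alternate, which proves the claim.

Thus at most $2L'+2$ steep times begin an alternation. Whether $m$ is steep is determined by the first $m$ signs, and given these, an alternation has probability $1/4$. So the expected number of steep times is at most $8L'+8$.

If $1\le m<\tau$ is neither steep nor sharp, then $\cos\theta(m)$ and $\cos\theta(m+1)$ have the same sign. Divide the times into blocks, starting a new block at each steep or sharp time. Within a block $x$ is monotone, so it varies by at most $1$. Taking expectations gives $\sum a_m\le1+L'+(8L'+8)$.
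\end{proof}

\subsection{Stochastic Scenario}\label{sec:anasto}
We first study a search without dynamics in $\Pol_d$. Unless stated otherwise, constants in this subsection depend only on $d$ and $p_0$. Put
\[
\eta=2p_0-1,\qquad\beta=\tfrac12\big(\sqrt{1+\eta}+\sqrt{1-\eta}\big)<1 .
\]
We will use that $\frac12(\sqrt{1+r}+\sqrt{1-r})\le\beta$ for $r\in[\eta,1]$.

\subsubsection{The Reference Measure}
Let $x_n=n/(2n+2)$. Fix $\xi_0<\dots<\xi_d$ in $(1/2,1]$, and let
\[
T=\{f\in\Pol_d:\ (-1)^if(\xi_i)\le2,\ i=0,\dots,d\}.
\]
This set contains the ball $\|f\|\le2$. It is bounded, by the divided difference argument of Lemma~\ref{lem:shape}. The points $\xi_0,\dots,\xi_d,x_1,\dots,x_n$ are pairwise at least $1/(Kn^2)$ apart.

Under the measure $\Q$, let $F$ be uniform on $T$ and let $\Pi$ be independent and uniform on $[p_0,1]$. Given both, let $\varepsilon_1,\varepsilon_2,\dots$ be independent with law $P_\Pi$. Query $n$ consists of a threshold $s_n$ and returns
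\[
Y_n=\varepsilon_n\sgn(s_n-F(x_n)).
\]
Let $\F_n$ be generated by $Y_1,\dots,Y_n$. We take for $s_n$ the smallest solution $s$ of
\begin{equation}\label{eq:bal}
\E_\Q\big[(2\Pi-1)\sgn(s-F(x_n))\,\big|\,\F_{n-1}\big]=0 .
\end{equation}
It exists because the left side is continuous and nondecreasing in $s$, negative for small $s$ and positive for large $s$. By \eqref{eq:bal}, the $Y_n$ are independent fair signs under $\Q$. In particular, $s_n$ is defined for every word of past answers. Since $\eta\le2\Pi-1\le1$, \eqref{eq:bal} also gives
\begin{equation}\label{eq:sides}
\eta/2\le\Q(F(x_n)\le s_n\mid\F_{n-1})\le1-\eta/2 .
\end{equation}

Let $W$ be the law of the noise under $\Q$. For every $p\in[p_0,1]$,
\begin{equation}\label{eq:mix}
W(\varepsilon_1,\dots,\varepsilon_n)\ge\frac1{3(n+1)}\prod_{j=1}^nP_p(\varepsilon_j).
\end{equation}
Indeed, the numbers $p'=(np+r)/(n+1)$ with $r\in[p_0,1]$ fill a fraction $1/(n+1)$ of $[p_0,1]$. Each satisfies $P_{p'}\ge\frac n{n+1}P_p$, and $(\frac n{n+1})^n>\frac13$.

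\subsubsection{Cells and the Estimate}
A \emph{$k$-cell} is a set of positive volume obtained from $T$ by prescribing $\sgn(s_j-f(x_j))$ for all $j\le k$. The $k$-cells are convex and cover $T$ up to a null set. They are cut out by $k$ hyperplanes, so there are at most $(k+1)^d$ of them.

By Bayes' rule, the density of $F$ given $\F_k$, relative to the uniform law on $T$, has a constant value $\Lambda_k(Q)$ on each $k$-cell $Q$. On the cell containing $F$, this value is
\[
\Lambda_k=2^kW(\varepsilon_1,\dots,\varepsilon_k).
\]
Since $\Lambda_k(Q)|Q|\le|T|$, Lemma~\ref{lem:shape}(a) applied to the closure of $Q$ gives
\begin{equation}\label{eq:cell}
\diam Q\le Kk^{4d}\Lambda_k(Q)^{-1/d}.
\end{equation}

Likely cells are therefore small. It remains to show that they are close to each other. Say that query $j$ \emph{misses} $Q$ if $s_j\notin\{f(x_j):f\in Q\}$.

\begin{lemma}\label{lem:miss}
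For $k<n$, let $N$ be the number of queries among $k+1,\dots,n$ that miss the $k$-cell containing $F$. Then $\E_\Q[\beta^{-N}]\le(k+1)^{d/2}$.
\end{lemma}
\begin{proof}
Condition on $\F_k$ throughout, and fix a $k$-cell $Q$. For $j\ge k$, let $M_j(Q)=\Q(F\in Q\mid\F_j)$, and let $N_j(Q)$ count the queries among $k+1,\dots,j$ that miss $Q$. Whether query $j$ misses $Q$ is $\F_{j-1}$-measurable.

If it does, then by convexity all $f\in Q$ have the same label at this query. Given $F\in Q$ and $\F_{j-1}$, the answer equals that label with probability $(1+r)/2$ for some $r\ge\eta$. Given $\F_{j-1}$ alone, the answer is fair. Hence $M_j/M_{j-1}$ equals $1+r$ or $1-r$ with equal probabilities, and
\[
\E_\Q\big[\sqrt{M_j}\mid\F_{j-1}\big]\le\beta\sqrt{M_{j-1}} .
\]
If the query does not miss $Q$, the same bound holds without $\beta$, by Jensen's inequality. So $\beta^{-N_j}\sqrt{M_j}$ is a supermartingale. Using $M_n\le\sqrt{M_n}$ and then the Cauchy--Schwarz inequality,
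\begin{align*}
\E_\Q[\beta^{-N}]&=\sum_Q\E_\Q\big[\beta^{-N_n(Q)}M_n(Q)\big]\\
&\le\sum_Q\sqrt{M_k(Q)}\le(k+1)^{d/2}.\qedhere
\end{align*}
\end{proof}

At stage $n$, put
\[
\ell=\left\lceil\frac{3(d+3)\log(n+1)}{\log(1/\beta)}\right\rceil,\qquad k=n-\ell .
\]
Call a $k$-cell $Q$ \emph{confirmed} if $\Lambda_k(Q)\ge\beta^{-k}$ and at most $\ell/3$ of the queries $k+1,\dots,n$ miss it. Let $\hat F_n$ be the centroid of a confirmed cell with the largest $\Lambda_k(Q)$, with ties broken in a fixed way. If $k<1$ or no cell is confirmed, let $\hat F_n=0$. This estimate depends only on $Y_1,\dots,Y_n$.

\begin{lemma}\label{lem:search}
There are $K,\kappa>0$ and events $E_n$, determined by $(F,\varepsilon_1,\dots,\varepsilon_n)$, such that for all large $n$ we have $\Q(E_n^c)\le Kn^{-3}$ and, on $E_n$,
\begin{align}
\|\hat F_n-F\|&\le n^K\Lambda_n^{-1/d},\label{eq:est}\\
|s_{n+1}-F(x_{n+1})|&\le2^{-\kappa(n+1)}.\label{eq:track}
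\end{align}
\end{lemma}
\begin{proof}
Given $\varepsilon_1,\dots,\varepsilon_{j-1}$, the ratio $\Lambda_j/\Lambda_{j-1}$ equals $1\pm r$ with probability $(1\pm r)/2$, for some $r\in[\eta,1)$. Thus $\E_\Q[\Lambda_k^{-1/2}]\le\beta^k$, and $\Q(\Lambda_k<\beta^{-k})\le\beta^{k/2}$. Let $D_n$ be the event that $F$ lies in a confirmed cell. By Lemma~\ref{lem:miss} and Markov's inequality, for large $n$,
\[
\Q(D_n^c)\le\beta^{k/2}+(n+1)^{d/2}\beta^{\ell/3}\le2n^{-3}.
\]
Put $E_n=D_n\cap\{\Q(D_n^c\mid\F_n)<\eta/2\}$. Markov's inequality gives $\Q(E_n^c)\le Kn^{-3}$.

Let $Q,Q'$ be confirmed cells, and let $f\in Q$, $f'\in Q'$. For large $n$, at least $\ell/3\ge d$ of the last $\ell$ queries miss neither cell. For each such query $j$, comparison with $s_j$ gives
\[
|f(x_j)-f'(x_j)|\le\diam Q+\diam Q' .
\]
By \eqref{eq:lag} and \eqref{eq:cell},
\begin{equation}\label{eq:pair}
\|f-f'\|\le Kn^{6d}\min\{\Lambda_k(Q),\Lambda_k(Q')\}^{-1/d}.
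\end{equation}

On $E_n$, apply this to $F$ and $\hat F_n$. By the choice of $\hat F_n$, the minimum is $\Lambda_k\ge2^{-\ell}\Lambda_n$. Since $2^\ell$ is bounded by a power of $n$, \eqref{eq:est} follows.

On $E_n$, the unconfirmed cells have total posterior mass less than $\eta/2$. By \eqref{eq:sides}, there are $f,f'$ in confirmed cells with $f(x_{n+1})\le s_{n+1}<f'(x_{n+1})$. By \eqref{eq:pair}, both are within $Kn^{6d}\beta^{k/d}$ of $F$. Since $k/n\to1$, this proves \eqref{eq:track}.
\end{proof}

\subsubsection{A Limit on Every Search}
The following bound allows arbitrary binary questions. A related converse for nonadaptive queries is given in \cite{ZH}.

\begin{lemma}\label{lem:converse}
Let $F\in\Pol_d$ have a bounded density, and let $\varepsilon(1),\varepsilon(2),\dots$ be independent with law $P_p$ and independent of $F$. Suppose that answer $m$ is $\varepsilon(m)\chi_m(F)$, where the measurable function $\chi_m:\Pol_d\to\{\pm1\}$ is determined by the earlier answers. Let $\tilde F_m$ be any function of the first $m$ answers. Then, almost surely, for all large $m$,
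\[
\|\tilde F_m-F\|>m^{-2}2^{-S_m/d}.
\]
\end{lemma}
\begin{proof}
A word of $m$ answers and a value $f$ of $F$ determine the noise. The conditional probability of the word is either zero or $2^{S-m}$, where $S$ is the corresponding value of $S_m$. There are at most $m+1$ such values. For a fixed word and a fixed $S$, the $f$ that violate the inequality lie in a ball of volume $Km^{-2d}2^{-S}$. Summing over the $2^m$ words and over $S$ bounds the probability of a violation by $K(m+1)m^{-2d}$, where $K$ now also depends on the density. The Borel--Cantelli lemma applies.
\end{proof}

\section{Algorithms}\label{sec:alg}
\subsection{Deterministic Scenario}
Let $\nu=2$ for a forward agent and $\nu=4$ for a reversible agent. Algorithm~\ref{alg:det} takes a budget $B$ and a nondecreasing $g\ge1$ with $\sum g(n)^{-\nu}<\infty$. Put $\bar g(n)=\min\{g(n),n\}$, which has the same properties. We define a scale $\alpha_n$, a bound $\delta_n$ for \textsc{Move}, and a set $X_n$ of allowed abscissas.

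For a forward agent, let
\[
\alpha_n=\delta_n=\frac{\bar g(n)^{-2}}{2\sum_j\bar g(j)^{-2}},\qquad X_n=\{x_{n-1}+\alpha_n\}.
\]
For a reversible agent, let $\alpha_n=2^{-3-\lceil2\log\bar g(n)\rceil}$, $\alpha_0=\alpha_1$, and
\[
\delta_n=4\alpha_{n-1},\qquad X_n=\{\alpha_n,2\alpha_n,4\alpha_n\}\setminus\{x_{n-1}\}.
\]
In both cases $\alpha_n$ is nonincreasing and of order $\bar g(n)^{-2}$, and $\sum\delta_n^2<\infty$.

\begin{algorithm}
\caption{Identification from exact labels}\label{alg:det}
\begin{algorithmic}[1]
\State $Q_0\gets$ closure of $\Theta$
\For{$n=1,2,\dots$}
\State Choose $x_n\in X_n$ to maximize $h_{x_n}(Q_{n-1})$.
\State Choose $z_n$ so that $f(x_n)\le z_n$ on half of the area of $Q_{n-1}$.
\State \textsc{Move} to $(x_n,z_n)$ and read the label $y_n$.
\State $Q_n\gets\{f\in Q_{n-1}:y_n(z_n-f(x_n))\ge0\}$
\State Report the centroid of $Q_n$.
\EndFor
\end{algorithmic}
\end{algorithm}

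\begin{proposition}\label{prop:det}
Let $g:\mathbb{N}\to[1,\infty)$ be nondecreasing. Let $\nu=2$ for a forward agent and $\nu=4$ for a reversible agent.

(a) Suppose that $\sum_m g(m)^{-\nu}<\infty$. For every $B>0$ there is a constant $K$ such that Algorithm~\ref{alg:det} satisfies
\[
J\le B\qquad\text{and}\qquad e_m\le Kg(m)2^{-m/2}
\]
for every $f^*\in\Theta$ and every $m\ge1$.

(b) Suppose that $\sum_m g(m)^{-\nu}=\infty$. For every policy and almost every $f^*\in\Theta$, almost surely,
\[
J=\infty\qquad\text{or}\qquad\limsup_{m\to\infty}\frac{e_m}{g(m)2^{-m/2}}=\infty .
\]
\end{proposition}
\begin{proof}
(a) The set $Q_n$ contains $f^*$, has area $2^{-n}$, and is defined by the four corners and the first $n$ waypoints. Unequal numbers among $0,1,x_1,\dots,x_n$ differ by at least $\alpha_n$. We claim that two of these data points with the same abscissa are at vertical distance at least
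\[
\gamma_n=\tfrac14\sqrt{\alpha_n2^{-n}} .
\]
For a forward agent only the corners share abscissas, and their distance is $1$.

For a reversible agent, $X_n$ contains two points $x,x'$ at least $\alpha_n$ apart. The map $f\mapsto(f(x),f(x'))$ multiplies area by $|x-x'|$. So $h=h_{x_n}(Q_{n-1})$ satisfies $h^2\ge\alpha_n2^{-n}$. Let $[z^-,z^+]$ be the range of $f(x_n)$ on $Q_{n-1}$. Shrink $Q_{n-1}$ by the factor $3/4$ towards a point where $f(x_n)=z^+$. This gives a subset with $9/16$ of the area on which $f(x_n)\ge z^-+h/4$. Hence $z_n\ge z^-+h/4$, and by symmetry $z_n\le z^+-h/4$. An earlier waypoint with abscissa $x_n$ has height outside $(z^-,z^+)$, so its distance from $z_n$ is at least $h/4\ge\gamma_n$. As $\gamma_n$ decreases, the claim follows.

Lemma~\ref{lem:shape}(b) now gives
\begin{equation}\label{eq:diam}
\diam Q_n\le16\sqrt{2^{-n}/\alpha_n}\le K\bar g(n)2^{-n/2}.
\end{equation}
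In particular, $|z_n-f^*(x_n)|\le\diam Q_{n-1}\le Kn2^{-n/2}$. Also $1/(Kn^2)\le\alpha_n\le|x_n-x_{n-1}|\le\delta_n$. By Lemma~\ref{lem:move}, $J\le B$ and $t_n\le n+D$, with $D$ independent of $f^*$. At time $m>D$, the last completed stage $n$ satisfies $m-D\le n\le m$, and \eqref{eq:diam} gives the bound. For $m\le D$ we use $e_m\le1$.

(b) Suppose that the conclusion fails. By Fubini's theorem and countable additivity, we can fix the seed and find $L<\infty$ and $G\subset\Theta$ of positive area on which $J\le L$ and $e_m\le Lg(m)2^{-m/2}$ for all $m\ge1$. By Lemma~\ref{lem:cost}, $(a_m)\in\ell^{\nu/2}$. Convolution with the summable sequence $(2^{-j/2})$ preserves $\ell^1$ and $\ell^2$. So \eqref{eq:conv} gives $(g(m)^{-2})\in\ell^{\nu/2}$, that is, $\sum g(m)^{-\nu}<\infty$. This is a contradiction.
\end{proof}

\subsection{Stochastic Scenario}
Algorithm~\ref{alg:sto} runs the search of Section~\ref{sec:anasto} with $d=2$ on a random translate of the true line. The translation turns a guarantee on average into a guarantee for every line. We use the forward version of \textsc{Move} with $\delta_n=n^{-2}$, so the algorithm is available to both agents.

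\begin{algorithm}
\caption{Identification from noisy labels}\label{alg:sto}
\begin{algorithmic}[1]
\State Draw $U$ uniformly from $\{f\in\Pol_d:\|f\|\le1\}$.
\For{$n=1,2,\dots$}
\State $x_n\gets n/(2n+2)$
\State Compute $s_n$ from $Y_1,\dots,Y_{n-1}$ by \eqref{eq:bal}.
\State $z_n\gets\min\{1,\max\{0,s_n+U(x_n)\}\}$
\State \textsc{Move} to $(x_n,z_n)$ and read the noisy label $Y_n$.
\State Report $\hat F_n+U$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:sto}
There is a constant $K$, depending only on $p_0$, for which the following holds.

(a) For every $B>0$, Algorithm~\ref{alg:sto} has $J\le B$ on every trajectory. For every $f^*\in\Theta$ and every $p\in[p_0,1]$, almost surely, for all large $m$,
\[
m^{-3}\,2^{-S_m/2}\le e_m\le m^K\,2^{-S_m/2}.
\]

(b) Consider any policy, even one that knows $p$ and may measure anywhere at no cost. For almost every $f^*\in\Theta$, almost surely, $e_m\ge m^{-2}2^{-S_m/2}$ for all large $m$.
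\end{proposition}
\begin{proof}
(a) We keep $d$ in the notation for later use. The cost bound is part of Lemma~\ref{lem:move}. Put $F=f^*-U$, which is uniform on a unit ball contained in $T$. Since $0<f^*(x_n)<1$, the truncation in the definition of $z_n$ satisfies
\begin{align*}
\sgn(z_n-f^*(x_n))&=\sgn(s_n-F(x_n)),\\
|z_n-f^*(x_n)|&\le|s_n-F(x_n)| .
\end{align*}
Let $\varepsilon_n=\varepsilon(t_n)$. The time $t_n>t_{n-1}$ is determined by $U,\varepsilon_1,\dots,\varepsilon_{n-1}$. Hence the $\varepsilon_n$ are independent with law $P_p$, and independent of $U$. The answers, thresholds and estimates $\hat F_n$ are the same functions of $(F,\varepsilon_1,\varepsilon_2,\dots)$ as in Section~\ref{sec:anasto}.

By \eqref{eq:mix}, the actual law of $(F,\varepsilon_1,\dots,\varepsilon_n)$ is at most $K(n+1)$ times its law under $\Q$. So the events $E_n^c$ of Lemma~\ref{lem:search} have actual probability $O(n^{-2})$. By the Borel--Cantelli lemma, \eqref{eq:est} and \eqref{eq:track} hold almost surely for all large $n$.

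Let $S'_n=\sum_{j\le n}\log(2P_p(\varepsilon_j))$. By \eqref{eq:mix}, $\Lambda_n\ge2^{S'_n}/(3n+3)$. Combining this with \eqref{eq:est}, and applying Lemma~\ref{lem:converse} to the sequence of stages, we obtain almost surely, for all large $n$,
\begin{equation}\label{eq:stage}
n^{-2}2^{-S'_n/d}\le\|\hat F_n+U-f^*\|\le n^K2^{-S'_n/d}.
\end{equation}

Finally, $x_n-x_{n-1}=1/(2n(n+1))$. By \eqref{eq:track} and Lemma~\ref{lem:move}, almost surely there is a finite $D$ with $t_n=n+D$ for all large $n$. For large $m$, the difference $S_m-S'_{m-D}$ is the sum of the $D$ terms from the discarded observations. It is almost surely finite and does not depend on $m$. Take $n=m-D$ in \eqref{eq:stage} and absorb this constant into one more power of $m$.

(b) Fix the seed, draw $f^*$ uniformly from $\Theta$, and apply Lemma~\ref{lem:converse} with $d=2$. Fubini's theorem gives the claim.
\end{proof}

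\begin{corollary}\label{cor:clt}
Under Algorithm~\ref{alg:sto}, for every $f^*\in\Theta$ and $p\in[p_0,1)$, almost surely $\rho_m\to\rho^*$, $c_m\to c^*$ and
\[
\lim_{m\to\infty}\frac1m\log\frac1{e_m}=\frac C2 .
\]
Moreover, $(2\log(1/e_m)-mC)/\sqrt{mV}$ converges in distribution to a standard normal variable.
\end{corollary}
\begin{proof}
We have $2\log(1/e_m)=S_m+O(\log m)$ almost surely, and $C>0$. Apply the strong law of large numbers and the central limit theorem to $S_m$.
\end{proof}

\subsection{Extensions}\label{sec:ext}
\begin{corollary}\label{cor:dim}
Let $d\ge2$, and let the classifier in $[0,1]^d$ be the graph of an affine function $a^*:[0,1]^{d-1}\to(0,1)$. Let the agent obey $\zeta(t+1)=\zeta(t)+u(t)$ with $\|u(t)\|_2\le\bar v$ and $J=\sum\|u(t)\|_2^2$. Measure the error in the supremum norm. Then, for a suitable policy in (a), Proposition~\ref{prop:sto} holds with $2^{-S_m/d}$ in place of $2^{-S_m/2}$ and with $K$ depending on $d$ and $p_0$.
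\end{corollary}
\begin{proof}
The map from $a^*$ to $f^*(x)=a^*(x,x^2,\dots,x^{d-1})$ is a linear isomorphism onto $\Pol_d$, and $\|f^*\|\le\|a^*\|_\infty\le K\|f^*\|$. Run Algorithm~\ref{alg:sto} with waypoints $(x_n,\dots,x_n^{d-1},z_n)$. Divide each move into the least number of equal admissible steps whose total cost is at most $b_n$. The proofs of \eqref{eq:track} and \eqref{eq:stage} were given for general $d$. By \eqref{eq:track}, the moves almost surely have length $O(n^{-2})$, so all but finitely many take one step. The proof of (a) then ends as before. Part (b) follows from Lemma~\ref{lem:converse}, which allows arbitrary questions.
\end{proof}

The upper bounds also cover the following variants of the model in \cite{RJ}.

\emph{Noise-free neighborhoods.} In \cite{RJ}, $p$ is known and labels are exact on a known set. The agent can flip the labels it reads on that set with probability $1-p$. This produces our noise model, so Proposition~\ref{prop:sto}(a) gives almost sure exponential convergence there too.

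\emph{Other initial points.} If the four labeled points form a convex quadrilateral, a projective map takes the square onto it. This map preserves lines and changes lengths and turning angles by bounded factors. Apply \textsc{Move} to the images of the waypoints. The estimate $v^2+w^2=O(\delta_n^2)$ in Lemma~\ref{lem:move} remains valid, and so do both upper bounds. The error is then measured at the two points where the line leaves the quadrilateral.

\emph{Other dynamics.} The bounds \eqref{eq:diam} and \eqref{eq:stage} do not use the unicycle. They give exponential convergence for any deterministic dynamics that can reach every waypoint in a bounded number of steps.

\section{Examples}\label{sec:ex}
With exact labels and no restriction on motion, alternate bisection of $f^*(0)$ and $f^*(1)$ has error $O(2^{-m/2})$. By Proposition~\ref{prop:det}, neither agent attains this rate at finite cost. A forward agent attains
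\[
e_m=O\big(\sqrt m\,(\log m)^{\lambda}\,2^{-m/2}\big)
\]
at finite cost if and only if $\lambda>1/2$. A reversible agent attains
\[
e_m=O\big(m^{1/4}(\log m)^{\lambda}\,2^{-m/2}\big)
\]
if and only if $\lambda>1/4$. The size of the budget affects the constant but not these thresholds.

For noisy labels, take $p=0.7$, the value used in \cite{RJ}. Then $C\approx0.1187$ and $V\approx0.3138$. By Corollary~\ref{cor:clt}, $\log(1/e_m)$ is asymptotically normal, with center about $0.0594\,m$ and scale about $0.280\sqrt m$. In the long run the error halves every $2/C\approx16.8$ time steps. By Proposition~\ref{prop:sto}(b), a sensor free to measure anywhere has no better exponent on any set of lines of positive area.

\section{Conclusion and Future Work}\label{sec:con}
We determined how fast a unicycle with finite total control cost can identify a linear classifier. With exact labels, the answer is a summability condition that separates forward from reversible motion. With noisy labels, the dynamics and the cost together lose at most a polynomial factor against an unrestricted search.

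We have not optimized the exponent $K$ in Proposition~\ref{prop:sto}, and a noisy counterpart of the summability condition remains open. Our policies assume exact positioning and arbitrarily fine controls, so process noise and quantized controls require a separate analysis. It would also be of interest to remove the known lower bound $p_0$.

\end{document}
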